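# THE GREATEST GAIN OF A FROZEN WEIGHTED-NEWTON STEP FOR A GIVEN SECOND DERIVATIVE IS THREE, FOUR OR INFINITE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the frozen weighted-Newton scheme of Sharma and Kumar adds two to the order of convergence. We determine all smooth equations in Banach spaces on which the step adds more. The root is assumed simple and the divided difference is the integral one. The *gain* of the step is the amount by which it raises the order of every sufficiently accurate predictor. The second derivative at the root defines a commutative algebra, and the greatest gain compatible with this algebra is 3, 4 or infinite. Gain three is possible for every algebra, and gain four exactly for Lie triple algebras. Gain five requires one more identity, after which no obstruction remains: there is then a unique normalized analytic map whose frozen operator equals the inverse derivative at the root. Other weights, minimization problems and Hammerstein systems are also treated.

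**Keywords:** nonlinear equations, weighted-Newton methods, frozen derivative, order of convergence, Lie triple algebras.

**AMS Subject Classification:** 65J15, 65H10, 49M15, 17A30.

## 1. Introduction

Let $B_1$, $B_2$ be real Banach spaces and let $F:\Omega\subseteq B_1\to B_2$ be of class $C^\infty$ on an open convex set. We are concerned with the iterative computation of a solution $x^*$ of $F(x)=0$ at which $F'(x^*)$ is invertible. From an approximation $x$, Newton's method produces

$$y=x-F'(x)^{-1}F(x).\tag{1}$$

A standard way of accelerating a method is to append a corrector that adds a fixed amount, usually two, to its order [4, 6, 15]. Sharma and Arora [12] built correctors from the operator

$$H(x)=\big(3I-2F'(x)^{-1}[y,x;F]\big)F'(x)^{-1},\qquad [y,x;F]=\int_0^1F'(tx+(1-t)y)\,dt.$$

Sharma and Kumar [13] keep $H(x)$ frozen for $k$ steps,

$$w_0=y,\qquad w_j=w_{j-1}-H(x)F(w_{j-1}),\quad j=1,\dots,k,\tag{2}$$

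take $w_k$ as the next iterate, and obtain order $2k+2$. As in their proof, we use the integral divided difference. The componentwise one can lower the order of such methods [7] and is not considered here.

We ask for which equations a frozen step is worth more than two orders. The derivative of the step at the root is

$$E(x)=I-H(x)F'(x^*).$$

We define the *gain* $g(F)$ as the supremum of the integers $r$ such that $E(x)=O(\|x-x^*\|^r)$. Gains $2$, $3$, $4$ and $\infty$ give (2) an order of at least $2k+2$, $3k+1$, $4k$ and $2^{k+1}$, respectively.

For one scalar equation, each further unit of gain fixes one further Taylor coefficient, and every gain occurs. For systems, the vanishing of $E$ is an overdetermined condition. Its solvability depends on the commutative, generally nonassociative, product

$$uv=\tfrac12F'(x^*)^{-1}F''(x^*)(u,v).\tag{3}$$

One might expect a new restriction on this product at each order. We prove that there are only two. Gain three imposes none. Gain four requires

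$$(x(xx))v-3x((xx)v)+2x(x(xv))=0,\tag{4}$$

and gain five requires an explicit identity of degree five. These two identities imply all the later conditions. We also describe all maps of each gain.

The recent bounds of Kung–Traub type in [1, 3] concern the order that a method guarantees on all equations. Faster convergence on special equations is known for Newton's method in one variable [5] and for the super-Halley method on quadratic operators [2]. Yoshizawa [16] observed numerically that a scalar device for raising the order fails in a direct matrix version. We know of no earlier classification for frozen steps.

Identity (4) defines the *Lie triple*, or *almost Jordan*, algebras studied in [8, 10, 11, 14]. The idea of reading an integrability condition as an identity for a product like (3) appears in Hildebrand's work [9] on Hessian potentials, where it leads to Jordan algebras.

Section 2 contains the classification. In section 3 the weight in $H$ is compared with other weights. Examples are given in section 4, and two classes of applications in section 5.

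## 2. The method and its gain

Replacing $F$ by $F'(x^*)^{-1}F(x^*+\cdot)$ only translates the iterates. Hence we assume that $B_1=B_2=B\ne\{0\}$, $x^*=0$ and $F'(0)=I$. We write the Taylor series of $F$ as $x+F_2+F_3+\cdots$, with $F_n$ homogeneous of degree $n$.

Let $\mathcal A$ be the space $B$ with the product (3). Powers are defined by $x^{n+1}=x\,x^n$, so that $F_2=x^2$. We put $L_uv=uv$ and

$$L=L_x,\quad L_j=L_{x^j},\quad M=L_2-L^2,\quad \delta=LL_2-L_2L,\quad q=x^4-x^2x^2.$$

Note that $Mx=0$ and $\delta x=q$. Define

$$C=L_3-3LL_2+2L^3,\qquad Q=5L^2M+31M^2+4L\delta-4L_q.\tag{5}$$

Equations between such expressions are meant for all $x\in B$. Thus $C=0$ is the identity (4). Set

$$G(\mathcal A)=\begin{cases}3,& C\neq0,\\ 4,& C=0,\ Q\ne0,\\ \infty,& C=0,\ Q=0.\end{cases}$$

We shall show that $G(\mathcal A)$ is the greatest gain of a map with algebra $\mathcal A$.

A prime denotes differentiation in $x$, and $\partial P=P'(x)x^2$ is the derivative in the direction $x^2$. The product rule gives

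$$(x^3)'=L_2+2L^2,\quad (x^4)'=C+4LL_2,\quad q'=C+4\delta,\quad \partial L=L_2,\quad\partial L_2=2L_3.\tag{6}$$

In particular, Jordan algebras, which are defined by $\delta=0$, satisfy $C=0$.

### 2.1. Gain and order of convergence

Let $p_k$ be the order of (2), that is, the order of vanishing of $w_k$ as a function of $x$ at $0$.

**Lemma 2.1.** *Let $g=g(F)$.*

(a) *For an integer $r\ge1$, we have $g\ge r$ if and only if $z-H(x)F(z)=O(\|x\|^{p+r})$ for every $p\ge r$ and every predictor $z=z(x)=O(\|x\|^p)$.*

(b) *We have $p_0\ge2$ and $p_{k+1}\ge\min\{2p_k,\,p_k+g\}$.*

(c) *Suppose that $g$ is finite and that the leading Taylor term $E_g(h)$ of $E$ is invertible for some $h$. Then $p_{k+1}=p_k+g$ whenever $g<p_k<\infty$.*

**Proof.** Uniformly for small $x$,

$$z-H(x)F(z)=E(x)z+O(\|z\|^2).\tag{7}$$

This gives (b) and the direct part of (a). For the converse, take $z=\|x\|^rv(x)$, where $\|v(x)\|=1$ and $\|E(x)v(x)\|\ge\|E(x)\|/2$.

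In (c), $E_g$ is invertible on an open set, and the leading Taylor term of $w_k$ cannot vanish throughout that set. Their product is therefore a nonzero polynomial of degree $p_k+g<2p_k$. □

Part (b) gives the orders listed in the introduction. Without the hypothesis in (c), the particular predictors $w_k$ may gain more than $g$, as Example 4.2 shows. Our upper bounds are statements about the gain.

### 2.2. A recursion for the Taylor terms

Put $J=F'(x)$ and $D=[y,x;F]$. Then

$$E=J^{-1}RJ^{-1},\qquad R=J^2-3J+2D.\tag{8}$$

So $g(F)$ is the order of vanishing of $R$. Let $J_n=F_{n+1}'$, and let $\hat J_n$ be the symmetric $n$-linear map with $\hat J_n(x,\dots,x)=J_n$. Since $Jy=Jx-F(x)$, the homogeneous terms of $y$ are

$$y_n=(n-1)F_n-\sum_{i=1}^{n-2}J_iy_{n-i},\qquad n\ge2.\tag{9}$$

Call a homogeneous operator-valued polynomial $P$ of degree $n$ *exact* if it is the derivative of a polynomial map. By Euler's identity, this holds if and only if

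$$\pi(P):=P-\frac1{n+1}\big(P(x)x\big)'=0.$$

**Lemma 2.2.** *The terms of $R$ of degrees $0$ and $1$ vanish. For $n\ge2$, its term of degree $n$ is $P_n-\frac{n-1}{n+1}F'_{n+1}$, where*

$$P_n=\sum_{i=1}^{n-1}J_iJ_{n-i}+\Bigg[\sum_{j=1}^{n-1}\frac2{j+1}\sum_{i=1}^{j}\hat J_j(\underbrace{x,\dots,x}_{j-i},\underbrace{y,\dots,y}_{i})\Bigg]_n\tag{10}$$

*depends only on $F_2,\dots,F_n$. Here $[\,\cdot\,]_n$ denotes the term of degree $n$.*

**Proof.** We have $R=(J-I)^2-(J-I)+2(D-I)$. Since $\binom ji\int_0^1t^{j-i}(1-t)^i\,dt=1/(j+1)$, the term $J_j$ contributes to $D$ the mean of the $j+1$ operators $\hat J_j(x,\dots,x,y,\dots,y)$ with $i=0,\dots,j$ arguments $y$. Separate the one with $i=0$, and use $y=O(\|x\|^2)$ and (9). □

Define $\Phi_2=x^2$ and

$$\Phi_{n+1}=\frac{P_n(x)x}{n-1},\qquad n\ge2.\tag{11}$$

From now on $P_n$, $J_n$ and $y_n$ are formed with $\Phi_j$ in place of $F_j$. Each $\Phi_n$ is a combination of monomials in $x$, with rational coefficients independent of $\mathcal A$. By Lemma 2.2 and induction,

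$$g(F)\ge r\iff \pi(P_n)=0\ \text{ and }\ F_{n+1}=\Phi_{n+1}\quad\text{for }2\le n<r.\tag{12}$$

For $n=2$ we have $J_1=2L$ and $y_2=x^2$. Hence $P_2=4L^2+2L_2=2(x^3)'$, and

$$\pi(P_2)=0,\qquad\Phi_3=6x^3.\tag{13}$$

It follows that $\hat J_2(a,b)=6(L_{ab}+L_aL_b+L_bL_a)$ and $y_3=10x^3$. Then

$$\begin{aligned}P_3&=J_1J_2+J_2J_1+2L_{y_3}+\tfrac23\hat J_2(x,y_2)\\&=24L_3+16(LL_2+L_2L)+48L^3=24C+104LL_2-16\delta.\end{aligned}$$

Thus $P_3x=104x^4-16q$, and (6) gives

$$\pi(P_3)=2C,\qquad\Phi_4=52x^4-8q.\tag{14}$$

### 2.3. The obstructions in a Lie triple algebra

The next lemma belongs to the basic theory of Lie triple algebras [8, 10, 11, 14], and we claim no novelty for it. We include a proof of the relations that we need.

**Lemma 2.3.** *Suppose that $C=0$. Then every $K_{ab}=L_aL_b-L_bL_a$ is a derivation, and*

$$\begin{gathered}ML=LM-\delta,\qquad\delta L=L\delta+L_q,\qquad L_qL=LL_q+M\delta,\\ L_{xq}=LL_q,\qquad\delta^2=\delta M=L_qM=0.\end{gathered}\tag{15}$$

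*For each monomial $z$ of degree $n$ in $x$, the operator $L_z-L^n$ is a linear combination of words in $L,M$ that have degree $n$ in $x$ and contain $M$. In particular,*

$$L_3=L^3+3LM,\qquad L_4=L^4+6L^2M+M^2.\tag{16}$$

**Proof.** By (6), $(x^4)'b=4x(x^2b)$. Second derivatives are symmetric, so $a(x^2b)+2x((xa)b)$ is symmetric in $a,b$. This says that $K_{ab}(x^2)=2x\,K_{ab}x$. By polarization, $K_{ab}$ is a derivation.

Expanding $K_{vc}(ab)$ by the derivation rule, and regarding the result as an operator on $v$, gives

$$L_{c(ab)}=L_cL_{ab}+L_b(L_{ca}-L_cL_a)+L_a(L_{cb}-L_cL_b).$$

The assertion on $L_z$ follows by induction on the degree. The choices $(a,b,c)=(x,x,x)$ and $(x,x^2,x)$ give (16).

Let $W$ be the symmetric four-linear map with $W(x,x,x,x)=q$. By (6), $W(x,x,x,\cdot)=\delta=K_{x,x^2}$. Hence, by polarization, $W$ is a derivation in each argument. Expand $W(x^2,xv,a,b)$ in its first two arguments, in both orders:

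$$2x\big(xW(x,v,a,b)\big)+2x\big(vW(x,x,a,b)\big)=2x\big(xW(x,v,a,b)\big)+2v\big(xW(x,x,a,b)\big).$$

Thus $K_{xv}W(x,x,a,b)=0$. In particular $K_{xv}q=0$ and $K_{xv}\delta=0$, which give $L_{xq}=LL_q$ and $\delta^2=0$.

Since $K_{vx}$ is a derivation and $K_{vx}x=Mv$, we also have

$$0=K_{vx}q=q'(x)Mv=4\delta Mv.$$

The first relation in (15) is the definition of $\delta$. The second is the derivation rule for $\delta(xv)$. The same rule gives

$$\delta M-M\delta=2L_{xq}-LL_q-L_qL,$$

and the third relation follows. Finally,

$$L_qM=\delta LM-L\delta M=\delta(ML+\delta)=0.\qquad\square$$

**Lemma 2.4.** *If $C=0$, then $\pi(P_4)=\frac{16}{15}Q$ and $\Phi_5=\frac13(1628x^5-1252\,xq)$.*

**Proof.** From (6), (9) and (14),

$$J_3=176LL_2+32L_2L,\qquad y_4=118x^4-18q.$$

Formula (10) reads

$$P_4=(J_1J_3+J_3J_1)+J_2^2+2L_{y_4}+\tfrac23\hat J_2(x,y_3)+\tfrac23\hat J_2(y_2,y_2)+\tfrac16\partial J_3,$$

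because $\partial J_3=3\hat J_3(x,x,y_2)$. We reduce these six summands by means of (16) and the following consequences of (15):

$$LML=L^2M-L\delta,\qquad ML^2=L^2M-2L\delta-L_q.\tag{17}$$

Table 1 lists the results in the same order.

Table 1. Coefficients of the summands of $P_4$.

| Summand | $L^4$ | $L^2M$ | $M^2$ | $L\delta$ | $L_q$ |
|---|---|---|---|---|---|
| $352L^2L_2+416LL_2L+64L_2L^2$ | 832 | 832 | 0 | −544 | −64 |
| $36(3L^2+M)^2$ | 324 | 216 | 36 | −216 | −108 |
| $236L_4-36L_q$ | 236 | 1416 | 236 | 0 | −36 |
| $40(L_4+LL_3+L_3L)$ | 120 | 480 | 40 | −120 | 0 |
| $4(L_4-L_q+2L_2^2)$ | 12 | 40 | 12 | −16 | −12 |
| $\frac16(208L_2^2+352LL_3+64L_3L)$ | 104 | 832/3 | 104/3 | −304/3 | −104/3 |
| Total | 1628 | 9784/3 | 1076/3 | −2992/3 | −764/3 |

Hence $P_4x=1628x^5-1252\,xq$. Moreover,

$$(x^5)'=L_4+4L^2L_2=5L^4+10L^2M+M^2,\qquad(xq)'=4L\delta+L_q.$$

Therefore

$$\pi(P_4)=\tfrac{16}3L^2M+\tfrac{496}{15}M^2+\tfrac{64}{15}(L\delta-L_q)=\tfrac{16}{15}Q.\qquad\square$$

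The following lemma is the reason why no further obstruction occurs.

**Lemma 2.5.** *Suppose that $C=Q=0$. Then:*

(a) *$L^3M=0$, and every word in $L,M$ of degree at least $6$ that contains $M$ is zero;*

(b) *every word in $L,M$ of degree at least $5$ is exact.*

**Proof.** Put

$$X=L^3M,\quad Y=LM^2,\quad U=L^2\delta,\quad V=LL_q,\quad Z=M\delta.$$

By (15) and (17), the words of degree five that contain $M$ are $X$, $Y$ and

$$\begin{gathered}L^2ML=X-U,\qquad LML^2=X-2U-V,\qquad ML^3=X-3U-3V-Z,\\ MLM=Y,\qquad M^2L=Y-Z.\end{gathered}$$

We derive four linear relations among $X,Y,U,V,Z$. The equations $LQ=0$ and $LQ-QL=0$ are

$$5X+31Y+4U-4V=0,\qquad5U-4V+35Z=0.\tag{18}$$

Applied to $x$, the second gives $L^2q+35Mq=0$. From $q'=4\delta$ and (15),

$$(L^2q)'=4U+2V,\qquad(Mq)'=2L_qL+4L_2\delta-(L^2q)'=6Z.\tag{19}$$

So the third relation is $4U+2V+210Z=0$. Together with (18), it yields

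$$U=V=-35Z,\qquad5X+31Y=0.\tag{20}$$

The fourth relation is $\partial Q=0$. From (6), (15) and (16),

$$\partial L=L^2+M,\qquad\partial M=4LM+\delta,\qquad\partial\delta=6L\delta,\qquad\partial q=8xq.$$

Hence

$$\partial(L^2M)=6X+2Y+U,\quad\partial(M^2)=8Y+Z,\quad\partial(L\delta)=7U+Z,\quad\partial L_q=8V,$$

and so

$$0=\partial Q=30X+258Y+33U-32V+35Z.$$

By (20), this reduces to $5X+43Y=0$, and therefore $X=Y=0$. Thus every word of degree five that contains $M$ is a multiple of $Z$. By (19), $Z$ is exact.

Next, (15) gives $UL-LU=LV$ and $VL-LV=LZ$. Since $U=V=-35Z$, we get $-35LZ=LZ$. Thus $LZ=0$, and then $ZL=0$. We also have $ZM=M\delta M=0$. By (15) and (17),

$$ML^2M=L^2M^2=LY=0,\qquad 31M^3=QM=0.$$

Now consider a word of degree $n\ge6$ that contains $M$. If it begins or ends with $L$, delete that letter. Otherwise it begins and ends with $M$. For $n=6$ it is then $M^3$ or $ML^2M$, which vanish, and for $n\ge7$ we delete its last letter. After a deletion, the remaining word contains $M$ and has degree at least five. By induction it is zero or a multiple of $Z$. Since $LZ=ZL=ZM=0$, the original word is zero. This proves (a).

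For (b), only $L^n$ remains to be considered. By Lemma 2.3, $(x^{n+1})'-(n+1)L^n$ is a combination of words of degree $n$ that contain $M$. For $n\ge5$ these are exact, and hence so is $L^n$. □

### 2.4. The classification

Let $c_n$ be the sum of the coefficients of $\Phi_n$. For the algebra $\mathbb R$, recursion (11) produces the series

$$\varphi(t)=t+\sum_{n\ge2}c_nt^n=t+t^2+6t^3+52t^4+\tfrac{1628}3t^5+\cdots.$$

**Theorem 2.1.** *Let $\mathcal A$ be a nonzero Banach space with a bounded commutative bilinear product. Let $F(x)=x+x^2+O(\|x\|^3)$ be of class $C^\infty$ near $0$, and let $r\in\{2,3,\dots,\infty\}$. Then $g(F)\ge r$ if and only if*

$$r\le G(\mathcal A)\quad\text{and}\quad F_n=\Phi_n\ \text{ for all integers }n\text{ with }3\le n\le r.$$

*The gains of such maps take every value from $2$ to $G(\mathcal A)$. In particular, their maximum is $3$, $4$ or $\infty$.*

*If $G(\mathcal A)=\infty$, then $\Phi_n=c_nx^n$ for $n\ge7$, and $\Phi=x+\sum_{n\ge2}\Phi_n$ converges near $0$. It is the only analytic germ of the above form with infinite gain, and it satisfies $H(x)=\Phi'(0)^{-1}$ for all small $x$.*

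**Proof.** For $r\le5$, the equivalence follows from (12)–(14) and Lemma 2.4. The same results give its necessity part for all $r$.

Now let $C=Q=0$. A monomial in $x$ and $v$ that is linear in $v$ is a product of operators $L_z$, with $z$ monomials in $x$, applied to $v$. So $P_n$ is a combination of such products. By Lemma 2.3, it is a combination of words of degree $n$ in $L,M$. Lemma 2.5(b) shows that $P_n$ is exact for all $n\ge5$, and (12) completes the proof of the equivalence.

A finite gain $r\le G(\mathcal A)$ is attained by $x+\Phi_2+\dots+\Phi_r+F_{r+1}$ with any $F_{r+1}\neq\Phi_{r+1}$.

Assume again that $C=Q=0$. A monomial of degree $n\ge7$ in $x$ is a product of operators $L_z$ of total degree $n-1$, applied to $x$. By Lemmas 2.3 and 2.5(a), it equals $x^n$. Thus $\Phi_n=c_nx^n$. The product is bounded, so it suffices to prove that $\varphi$ has a positive radius of convergence.

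In the scalar case, write $u=\varphi'-1=\sum_{n\ge1}u_nt^n$ and $y=t\theta$. Then $u_1=2$, and (9)–(11) become

$$\theta=\frac1{1+u}\sum_{j\ge1}\frac{j\,u_j}{j+1}t^j,\qquad \frac{n-1}{n+1}u_nt^n=\Big[u^2+\sum_{j\ge1}\frac{2u_jt^j}{j+1}(\theta+\dots+\theta^j)\Big]_n.$$

The right side of the last equation involves only $u_1,\dots,u_{n-1}$. By the implicit function theorem, the equation

$$v=2t+3v^2+\frac{3v^2}{1-2v},\qquad v(0)=0,$$

has an analytic solution $v=\sum v_nt^n$. Its coefficients are nonnegative, and $v_1=2$.

Suppose that $|u_j|\le v_j$ for $j<n$. Up to degree $n-1$, the series $\theta$ is then majorized by $v/(1-v)$. Hence each sum $\theta+\dots+\theta^j$ is majorized by $v/(1-2v)$. Since $(n+1)/(n-1)\le3$, we obtain $|u_n|\le v_n$. So $\varphi$ and $\Phi$ converge near $0$.

For $F=\Phi$, the analytic map $E$ has zero Taylor series, so it vanishes near $0$. Uniqueness follows from (12). □

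**Corollary 2.1.** *Suppose that $F''(x^*)h$ is invertible for some $h$. Then $G(\mathcal A)=\infty$ if and only if $\mathcal A$ is associative. Otherwise $g(F)\le4$.*

**Proof.** An associative algebra has $C=Q=0$. Conversely, let $C=Q=0$. The operator $L$ is invertible on an open set, and $L^3M=0$ by Lemma 2.5. Hence $M=0$. Polarization gives

$$3(ab)v=a(bv)+b(av)+v(ab).$$

The right side is symmetric in $a,b,v$, so the product is associative. □

## 3. Optimal weight

The exactness of $P_2$ in every algebra is a special property of the weight in (2). To see this, put $S=I-F'(x)^{-1}[y,x;F]$, so that this weight is $I+2S$. Replace it by

$$\psi=I+2S+\kappa_2S^2+\kappa_3S^3+\cdots,\tag{21}$$

where the series has real coefficients and a positive radius of convergence. The gain is defined as before, with $H=\psi F'(x)^{-1}$. For instance, the Ostrowski-type methods of [6] use $\psi=(I-2S)^{-1}$, for which $\kappa_2=4$.

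**Theorem 3.1.** *Let the weight be given by* (21).

(a) *If $\kappa_2=0$, a gain of at least three is possible for every algebra. If $\kappa_2\ne0$, it is possible exactly for the associative algebras.*

(b) *Let $\mathcal A$ be a Jordan algebra containing idempotents $a,b$ and an element $v\ne0$ with $ab=0$ and $av=bv=v/2$. Then the greatest gain is $2$ if $\kappa_2\ne0$, is $3$ if $\kappa_2=0\ne\kappa_3$, and is $4$ if $\kappa_2=\kappa_3=0$.*

**Proof.** In (8), $R$ is replaced by $R-J\sum_{j\ge2}\kappa_jS^j$, and $S=L+O(\|x\|^2)$. Suppose that $\kappa_j=0$ for $2\le j<n$. Then the terms of degree less than $n$ are unchanged, and $P_n$ is replaced by $P_n-\kappa_nL^n$.

By (6), $\pi(L^2)=-M/3$, so the first obstruction is $\kappa_2M/3$. As in Corollary 2.1, $M=0$ is equivalent to associativity. This proves (a).

In a Jordan algebra, $\pi(L^3)=-LM$ and $\pi(L^4)=-2L^2M-M^2/5$. In the three cases of (b), the obstructions of degrees $2$, $3$ and $4$ are, respectively,

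$$\frac{\kappa_2}3M,\qquad\kappa_3LM,\qquad\Big(\frac{16}3+2\kappa_4\Big)L^2M+\Big(\frac{496}{15}+\frac{\kappa_4}5\Big)M^2,$$

and those of lower degree vanish. For $x=(s+t)a+(s-t)b$ we have $Lv=sv$ and $Mv=t^2v$. So the first two obstructions are nonzero. The third is nonzero because no $\kappa_4$ annihilates both of its coefficients. □

## 4. Examples

**Example 4.1.** For a scalar equation, (7) and Lemma 2.2 give the leading errors in Table 2. Thus the four orders stated in the introduction are attained.

Table 2. Leading errors of scheme (2) for $k\ge2$.

| $F(t)$ | Gain | Leading term of $w_k$ |
|---|---|---|
| $t+t^2$ | 2 | $5\cdot6^{k-1}\,t^{2k+2}$ |
| $t+t^2+6t^3$ | 3 | $-104^{k-1}\,t^{3k+1}$ |
| $t+t^2+6t^3+52t^4$ | 4 | $-1629\cdot1628^{k-2}\,t^{4k}$ |
| $\varphi(t)$ | $\infty$ | $-t^{2^{k+1}}$ |

**Example 4.2.** Let $B$ be the space of real $m\times m$ matrices, $m\ge2$, and let

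$$F(x)=x+x^2+6x^3+52x^4.$$

The product (3) is the symmetrized matrix product, which is a Jordan product. For the matrix units $x=e_{11}$ and $v=e_{12}$ we have $Lv=v/2$, $Mv=v/4$ and $Qv=9v/4$. Hence $g(F)=G(\mathcal A)=4$. Theorem 3.1(b) applies with $a=e_{11}$ and $b=e_{22}$. So no change of the terms of degree at least three, and no weight (21), gives gain five.

In particular, the matrix function $\varphi(x)$ has gain four, although its scalar version has infinite gain. Scheme (2) nevertheless has order $2^{k+1}$ on it, because every $w_j$ is a power series in $x$ and the computation reduces to the scalar one. The restriction is felt by predictors that do not commute with $x$.

**Example 4.3.** The hypothesis of Corollary 2.1 cannot be omitted. On $\mathbb R^3$, take $uv=(0,u_1v_1,u_2v_2)^T$. Every product of three elements is a multiple of $(0,0,1)^T$, which annihilates the algebra. Hence $C=Q=0$. However, $q=(0,0,-x_1^4)^T$, so the algebra is not even power-associative. Here

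$$\Phi(x)=\big(x_1,\ x_2+x_1^2,\ x_3+x_2^2+6x_1^2x_2+8x_1^4\big)^T.$$

Infinite gain can be checked directly. The first two components of $y$ are $0$ and $x_1^2$. The entries $(2,1)$, $(3,2)$, $(3,1)$ of the unit lower triangular matrices $J$ and $D$ are

$$J:\ \ 2x_1,\ \ 2x_2+6x_1^2,\ \ 12x_1x_2+32x_1^3;\qquad D:\ \ x_1,\ \ x_2+3x_1^2,\ \ 4x_1x_2+10x_1^3.$$

These give $J^2-3J+2D=0$.

## 5. Applications

**Problem 5.1.** Let $F=\nabla f$ on $\mathbb R^m$, where $f$ is smooth and $\langle u,v\rangle=f''(x^*)(u,v)$ is positive definite. We show the following.

- $G(\mathcal A)\ge4$ if and only if $\mathcal A$ is a Jordan algebra.
- $G(\mathcal A)=\infty$ if and only if $f'''(x^*)(h,h,h)=\sum_i\lambda_i\langle h,e_i\rangle^3$ for some orthonormal basis $e_1,\dots,e_m$ and real numbers $\lambda_i$.

Since $\langle uv,z\rangle=\frac12f'''(x^*)(u,v,z)$, every $L_u$ is self-adjoint. If $C=0$, then $\delta$ is skew-adjoint and $\delta^2=0$ by (15). Hence $\delta=0$. The converse was noted after (6).

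If also $Q=0$, then $M$ is self-adjoint and $M^3=0$ by Lemma 2.5. Hence $M=0$ and $\mathcal A$ is associative. The operators $L_u$ then commute and have a common orthonormal eigenbasis. For $i\ne j$, the vector $e_ie_j$ is a multiple of both $e_i$ and $e_j$, so it is zero. This gives the stated form of $f'''(x^*)$. Conversely, that form defines an associative product.

Thus gain five at a nondegenerate minimizer forces the cubic Taylor polynomial of $f$ to be separable in suitable linear coordinates.

**Problem 5.2.** Discretized boundary value problems and Hammerstein equations, such as those in [13], have the form

$$F(x)=Ax+\Lambda\big(\phi_1(x_1),\dots,\phi_m(x_m)\big)^T-b,$$

with $m\times m$ matrices $A,\Lambda$ and smooth functions $\phi_i$. Suppose that

$$N=\tfrac12F'(x^*)^{-1}\Lambda\operatorname{diag}\big(\phi_i''(x_i^*)\big)$$

is invertible and not diagonal. We show that $g(F)=2$ and $G(\mathcal A)=3$.

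After normalization, $uv=N(u_iv_i)_i$ and $F_3=N(\beta_ix_i^3)_i$ for some numbers $\beta_i$. On the other hand,

$$\Phi_3=6N\Big(x_i\sum_jN_{ij}x_j^2\Big)_i.$$

Since $N$ is invertible and not diagonal, $F_3\ne\Phi_3$. Hence $g(F)=2$.

For the standard basis we have $e_ie_j=0$ when $i\ne j$, and $e_i^2=n_i$, the $i$-th column of $N$. Let $\Delta$ be a derivation. For $i\neq j$,

$$0=\Delta(e_ie_j)=\Delta_{ji}n_j+\Delta_{ij}n_i,$$

so $\Delta$ is diagonal. Applying $\Delta$ to each $e_i^2$ gives $\Delta N=2N\Delta$. The diagonal matrix $\Delta$ is thus similar to $2\Delta$, and so it is zero.

However, $K_{e_i,e_j}e_j=N_{ij}n_i\ne0$ for some $i\ne j$, so this operator is not a derivation. Lemma 2.3 shows that $C\neq0$. For these systems the gain is therefore exactly two, and no map with the same first two derivatives at the root has gain four or more.
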